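# Percentile Optimization for Markov Decision Processes without a Minimum Sample Size

Claude

*Autonomous unpublished manuscript*

The percentile criterion ranks the policies of a Markov decision process by the expected return that they guarantee with posterior probability $1-\epsilon$. Under transition uncertainty, existing loss bounds for this criterion decay like the inverse square root of the sample size and are governed by the worst state-action pair. We remove both the square root and the dependence on the worst pair. Suppose that rewards are known, returns lie in $[0,1]$, transition rows have independent Dirichlet posteriors, and $\epsilon\le 1/2$. Value iteration followed by one second order cone program then yields a stationary policy and a valid lower bound on its percentile. This bound trails the percentile of any competing policy, even a history-dependent one, by at most a constant times the expected sum of inverse counts along the competitor's own trajectory. The constant depends only on $\epsilon$, and the counts are arbitrary. Against history-dependent competitors, stationary policies cannot achieve a smaller order of loss. For discount factors of at least $2/3$, we deduce that the computed policy attains the exact stationary optimum of a model with a constant number of adverse observations added to each row.

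*Subject classifications:* Dynamic programming: Markov, finite state. Programming: stochastic. Statistics: Bayesian.

## 1. Introduction

A Markov decision process (MDP) fitted to operating records is known very unevenly. Consider a fleet whose maintenance log contains a million routine inspections, a few thousand overhauls, and two trials of a new repair. Its owner wants a policy together with a performance figure that holds with 95% posterior probability. The two trials should not spoil the analysis of policies that never use the new repair. Nor should the owner have to decide in advance which actions have enough data.

Delage and Mannor (2010) formalized this objective as the percentile criterion. They reduced the case of Gaussian rewards and known transitions to a second order cone program (SOCP), and proved NP-hardness for general distributions. For Dirichlet transitions they proposed maximizing a nonconvex approximation of the posterior mean return. Their loss bound has order $(\epsilon M_{\min})^{-1/2}$, where $M_{\min}$ is the smallest count in the model. Percentile and mean already differ at this order, so the bound does not show that risk is being optimized.

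Later work has mostly used rectangular robust MDPs (Petrik and Russel 2019, Behzadian et al. 2021), since nonrectangular ones are intractable in general (Wiesemann et al. 2013). The value-at-risk recursion of Lobo et al. (2023) has an asymptotic loss bound of order $\sqrt{\log(|S|/\epsilon)/N}$ with $N$ observations, multiplied by a maximum over all state-action pairs. Benyamine et al. (2026) study dynamic programming for more general risk measures of model uncertainty.

Guarantees that involve only the data relevant to a competing policy are familiar from pessimistic offline reinforcement learning (Jin et al. 2021, Rashidinejad et al. 2021, Yin and Wang 2021). They concern the unknown true return and have square-root order. Norm penalties have been analyzed for single-stage problems and bandits (Gupta 2019, Li et al. 2022, Petrik et al. 2024).

In this paper we show that the cone program for Gaussian rewards, given suitable coefficients, also solves the Dirichlet problem to second order. Normalize returns to $[0,1]$, fix $\epsilon\le1/2$, and let $Y(\pi)$ be the percentile of policy $\pi$. The program produces a policy $\hat\pi$ and a number $\hat y$ such that, up to solver accuracy,

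$$Y(\hat\pi)\ \ge\ \hat y\ \ge\ Y(\pi)-C_\epsilon\sum_{s,a}\frac{\rho^\pi(s,a)}{M(s,a)}\qquad\text{for every stationary }\pi. \tag{1}$$

Here $M(s,a)$ is the posterior count and $\rho^\pi$ is the discounted occupancy measure in the mean model. The constant does not depend on the numbers of states and actions, the discount factor, or the data. An analogous bound holds for history-dependent $\pi$.

A theorem in terms of $M_{\min}$ would not yield (1) by discarding poorly observed pairs. Write $\kappa$ for the sum in (1). A competitor can meet a pair of count below $m$ with probability of order $m\kappa$. Even a loss of order $1/m$ on the remaining model would thus give only $m\kappa+1/m\ge2\sqrt\kappa$.

Section 2 describes the model. Section 3 proves a normal approximation for the percentile of a fixed policy, with error $O(\kappa)$. Its variance term goes back to Mannor et al. (2007), and asymptotic normality on a fixed state space is known (e.g., Su et al. 2025). The new point is the uniform error bound. Section 4 proves (1) and its consequences. Section 5 gives lower bounds.

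## 2. Background

### 2.1. The nominal MDP problem

The state set $S$ and the action sets are finite. We index state-action pairs by $i=(s,a)$ and write $s(i)$ for the state of $i$. The initial distribution is $q$, the discount factor is $\alpha\in(0,1)$, and $P_i$ is the transition row of pair $i$. Rewards $r_i\ge0$ are known. They are scaled so that the discounted reward along every possible trajectory, from any state, is at most one. This holds, for instance, if $r_i\le1-\alpha$.

We represent discounting by killing, and allow policies to quit. In state $x_t$, a policy either quits or executes a pair $i_t$. After execution, the process is killed with probability $1-\alpha$, and otherwise moves to $x_{t+1}\sim P_{i_t}$. Quitting never increases the return and is only a device for the analysis.

A *run* is the record of states and decisions. Let $\tau$ be the number of executed pairs, and $n_i$ the number of executions of $i$. For a vector $f$ indexed by pairs, put $\langle f\rangle=\sum_{t<\tau}f_{i_t}$. With $E_P$ denoting expectation over runs, the return and occupancies of a policy are

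$$J(\pi,P)=E_P\langle r\rangle,\qquad \rho_i=\rho_i(P)=E_Pn_i .$$

For every $w:S\to\mathbb R$, telescoping gives

$$\sum_i\rho_i\,\big(w(s(i))-\alpha P_iw\big)=q\cdot w-E_P[w(x_\tau);\ \text{quit}]. \tag{2}$$

### 2.2. The chance constrained MDP problem

The rows are independent, with $P_i\sim\mathrm{Dirichlet}(\beta_i)$. Zero entries of $\beta_i$ denote impossible transitions. Put

$$M_i=\sum_s\beta_i(s)>0,\qquad k_i=1/M_i,\qquad \bar P_i=\beta_i/M_i .$$

The symbols $\mathbb E$ and $\mathbb P$ refer to the joint law of $P$ and the run. Fix $\epsilon\in(0,1/2]$ and let $z=\Phi^{-1}(1-\epsilon)\le\epsilon^{-1/2}$, where $\Phi$ is the standard normal distribution function. Define

$$\mathcal Q(X)=\sup\{y:\mathbb P(X\ge y)\ge1-\epsilon\},\qquad Y(\pi)=\mathcal Q\big(J(\pi,P)\big).$$

The percentile problem is to maximize $Y(\pi)$.

### 2.3. Notation

Products of vectors indexed by pairs are entrywise, unless marked by a dot. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_p$ is the $L^p$ norm under the posterior. For $w:S\to\mathbb R$, let

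$$v_i(w)=\alpha^2\mathrm{Var}_{\bar P_i}(w),\qquad v_i^P(w)=\alpha^2\mathrm{Var}_{P_i}(w),$$

$$\sigma_i(w)=\sqrt{k_iv_i(w)+k_i^2},\qquad \xi_i(w)=\alpha(P_i-\bar P_i)w .$$

Note that $\sqrt{v_i(\cdot)}$ is a seminorm, and that nonnegative vectors $\rho,v$ satisfy

$$\|\rho\sqrt{kv}\|^2\le(\rho\cdot k)(\rho\cdot v). \tag{3}$$

For $x\ge0$ put $\Psi(x)=\min\{x,x^2\}$. This function is increasing and satisfies $\Psi(x+y)\le4\Psi(x)+4\Psi(y)$. We write $\lesssim$ for inequality up to a constant factor, which is absolute unless stated otherwise.

**DEFINITION 1.** For a stationary policy $\pi$, let $\rho^\pi$, $V^\pi$, $Q^\pi$ and $\bar J(\pi)$ be its occupancy measure, state values, pair values and return under $\bar P$. Put

$$\kappa(\pi)=\rho^\pi\cdot k,\qquad D(\pi)=\big\|\rho^\pi\sqrt{k\,v(V^\pi)}\big\| .$$

For an arbitrary policy, put $\tilde\kappa(\pi)=\mathbb E\min\{1,\langle k\rangle\}$.

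## 3. Policy evaluation under transition uncertainty

We will stop a run before it has used too many poorly known rows. The return of the stopped policy is then close to a linear function of $P$, and so is its gradient. Stein's method converts this into a bound on the percentile. This use of integration by parts follows Chatterjee (2009) and Nourdin and Peccati (2009).

### 3.1. Sensitivity to the transition parameters

For smooth functions $f,g$ of $P$, define

$$\Gamma_i(f,g)=k_i\,\mathrm{Cov}_{s\sim P_i}\Big(\frac{\partial f}{\partial P_i(s)},\frac{\partial g}{\partial P_i(s)}\Big),\qquad \Gamma=\sum_i\Gamma_i ,$$

and write $\Gamma_i(f)=\Gamma_i(f,f)$ and $\Gamma(f)=\Gamma(f,f)$. In particular, $\Gamma_i(\xi_i(w))=k_iv_i^P(w)$.

**LEMMA 1** (Shimakura 1977, Stannat 2000). *For every $C^1$ function $f$ and every $w:S\to\mathbb R$,*

$$\mathbb E\big[f\,(P_i-\bar P_i)w\big]=\mathbb E\,\Gamma_i(P_iw,f),\qquad \mathrm{Var}(f)\le\mathbb E\,\Gamma(f).$$

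*The variance bound also holds in row $i$ alone, with $\Gamma_i$ in place of $\Gamma$.*

These are the integration by parts formula and the spectral gap of the Wright–Fisher diffusion, tensorized over the rows. The next two lemmas are proved in Appendix A.

**LEMMA 2.** *For $w:S\to[0,1]$ there is a function $Z_i(w)\ge1$ of $P_i$, whose $L^p$ norm is bounded in terms of $p$ alone for each $p<\infty$, such that, omitting the argument $w$,*

$$|\xi_i|\le Z_i\sigma_i,\qquad |k_iv_i^P-\sigma_i^2|\le Z_ik_i\sigma_i,\qquad \sigma_i\le\sqrt{k_iv_i^P}+Z_ik_i .$$

Call a policy *short* if $\langle k\rangle\le1/8$ on every run. It then has finitely many runs, so expectations under $E_P$ are polynomials in $P$. For a short policy write

$$\lambda=E_P\langle k\rangle,\qquad\bar\lambda=\mathbb E\lambda,\qquad\bar\rho=\mathbb E\rho .$$

**LEMMA 3.** *Consider a short policy and a function $F$ of its run.*

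*(a) $\Gamma_i(E_PF)\le k_i\rho_i\,E_PF^2$ and $\Gamma(E_PF)\le\lambda\,E_PF^2$.*

*(b) If each $Z_i\ge0$ is a function of $P_i$, then $\|\sum_i\rho_ik_iZ_i\|_2\le2\bar\lambda\max_i\|Z_i\|_4$.*

*(c) If $|F|\le L$, then $\mathbb E[\lambda E_PF^2]\le2\bar\lambda(\mathbb EF^2+2L^2\bar\lambda)$.*

### 3.2. Accumulated variance

The next two lemmas concern a fixed $P$ and an arbitrary policy. They refine the total variance argument of Azar et al. (2013). The first is in the spirit of Fefferman's martingale inequality (see Garsia 1973). Both are proved in Appendix B.

**LEMMA 4.** *Let $\mathcal W$ consist of one or two functions $S\to[0,1]$. Given numbers $\theta_i\ge1$, put*

$$v_i^P=\sum_{w\in\mathcal W}v_i^P(w),\qquad e_i=\theta_i\sqrt{k_iv_i^P}+\theta_i^2k_i,\qquad \Lambda=\sum_i\rho_ik_i\theta_i^2 .$$

*Suppose that for each $w\in\mathcal W$ and each history $h$ ending in a state $s$,*

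$$\sum_{i:\,s(i)=s}\pi(i\mid h)\,(\alpha P_iw-e_i)_+\le w(s).$$

*Then $E_P\Psi(\langle e\rangle)\le20\Lambda$. If the policy is short, then also $\sum_ik_iv_i^PE_Pn_i^2\le84\Lambda$.*

**LEMMA 5.** *Let $G_t\in[-1,1]$, $t\le\tau$, be determined by the run up to and including the decision at time $t$. Suppose that, given the run through the outcome of step $t$, the mean of $G_{t+1}$ is $w(x_{t+1})$ on survival and zero on killing. Suppose also that $|G_t|\le|\alpha P_{i_t}w|+d_{i_t}$ for $t<\tau$, where $d\ge0$. Then*

$$\rho\cdot v^P(w)\le5\,E_P\Psi\big(\langle d\rangle+|G_\tau|\big).$$

### 3.3. Normal approximation for short policies

**DEFINITION 2.** Let $L\ge1$, let $\mathcal W$ consist of one or two functions $S\to[0,1]$, and put $\sigma^{\mathcal W}=\sum_{w\in\mathcal W}\sigma(w)$. The family $\mathcal W$ is *$L$-excessive* for a policy if, for each $w\in\mathcal W$ and each history $h$ ending in $s$,

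$$\sum_{i:\,s(i)=s}\pi(i\mid h)\,(\alpha\bar P_iw-L\sigma_i^{\mathcal W})_+\le w(s).$$

In this subsection, implied constants depend only on $L$. We write $Z_i=\max_{w\in\mathcal W}Z_i(w)$.

**LEMMA 6.** *If $\mathcal W$ is $L$-excessive for a short policy, then*

$$\big\|E_P\Psi(\langle Z^2\sigma^{\mathcal W}\rangle)\big\|_2\lesssim\bar\lambda,\qquad \big|\mathbb E[\rho\cdot\xi(w)]\big|\lesssim\bar\lambda\quad(w\in\mathcal W).$$

*Proof of Lemma 6.* Take $\theta_i=2(L+Z_i^2)$ in Lemma 4. Lemma 2 gives $e_i\ge(L+Z_i^2)\sigma_i^{\mathcal W}$, and hence $\alpha P_iw-e_i\le\alpha\bar P_iw-L\sigma_i^{\mathcal W}$. So Lemma 4 applies for every $P$. Lemma 3(b) gives $\|\Lambda\|_2\lesssim\bar\lambda$, which proves the first claim.

By Lemma 1, $\mathbb E[\rho_i\xi_i]=\mathbb E\Gamma_i(\xi_i,\rho_i)$. Cauchy–Schwarz, Lemma 3(a) and Lemma 4 give

$$\sum_i|\Gamma_i(\xi_i,\rho_i)|\le\sum_i\sqrt{k_iv_i^P\cdot k_i\rho_iE_Pn_i^2}\le\sqrt{84\lambda\Lambda}.$$

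Since $\lambda\le\Lambda$, the second claim follows. $\square$

**PROPOSITION 1.** *Suppose that $\mathcal W$ is $L$-excessive for a policy satisfying $\langle\sigma^{\mathcal W}\rangle\le1/8$ on every run. Let $w\in\mathcal W$, let $F$ be a function of the run with $|F|\le L$, and put $X=\rho\cdot\xi(w)+E_PF$. Then*

$$\Big|\mathcal Q(X)-\mathbb EF+z\|\bar\rho\,\sigma(w)\|\Big|\lesssim\epsilon^{-3/2}\eta,\qquad\text{where }\ \eta=\bar\lambda+\sqrt{\bar\lambda\,\mathbb EF^2}.$$

*Proof of Proposition 1.* The policy is short because $\sigma^{\mathcal W}\ge k$. Omit the argument $w$, and put

$$\nu=\|\bar\rho\sigma\|,\qquad N=\bar\rho\cdot\xi,\qquad R=X-\mathbb EX-N .$$

By Lemma 6, $|\mathbb EX-\mathbb EF|\lesssim\bar\lambda$. It remains to compare $\mathcal Q(N+R)$ with $-z\nu$.

STEP 1. We show that $\mathbb E\Gamma(R)\lesssim\eta^2$. The gradient of $R$ at $P$ has two parts. One is the gradient of $P'\mapsto E_{P'}[\langle\xi\rangle+F]$, with $\xi$ held at its value at $P$. The other is $\sum_iy_i\nabla\xi_i$, where $y_i=\rho_i-\bar\rho_i$. Lemma 3(a) therefore gives

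$$\Gamma(R)\le4\lambda E_P\langle\xi\rangle^2+4\lambda E_PF^2+2\sum_iy_i^2k_iv_i^P . \tag{4}$$

Since $\langle\sigma\rangle\le\min\{1,\langle Z^2\sigma\rangle\}$, Cauchy–Schwarz gives

$$\langle\xi\rangle^2\le\langle\sigma\rangle\langle Z^2\sigma\rangle\le\Psi(\langle Z^2\sigma\rangle).$$

By Lemmas 3 and 6, the first two terms of (4) have expectation $\lesssim\eta^2$.

For the third term, let $d=\alpha(w-\bar P_iw)$ and $\omega=P_i(d^2)$. Then $v_i^P\le\omega$, $\mathbb E\omega=v_i$ and $\Gamma_i(\omega)\le k_i\omega$. Integration by parts gives

$$\mathbb E[(\omega-v_i)y_i^2]=2\,\mathbb E[y_i\Gamma_i(\omega,y_i)]\le\tfrac12\mathbb E[\omega y_i^2]+2k_i\,\mathbb E\Gamma_i(y_i).$$

Together with $\mathbb Ey_i^2\le\mathbb E\Gamma(\rho_i)$, this yields $k_i\mathbb E[\omega y_i^2]\le4\sigma_i^2\,\mathbb E\Gamma(\rho_i)$. Summing over $i$ and using Lemmas 3 and 6,

$$\mathbb E\sum_iy_i^2k_iv_i^P\le4\,\mathbb E\Big[\lambda E_P\sum_i\sigma_i^2n_i^2\Big]\le4\,\mathbb E\big[\lambda E_P\langle\sigma\rangle^2\big]\lesssim\bar\lambda^2 .$$

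Thus $\mathbb E\Gamma(R)\lesssim\eta^2$. Since $\mathbb ER=0$, Lemma 1 gives $\|R\|_2\lesssim\eta$.

STEP 2. We have $\Gamma(N)=\sum_i\bar\rho_i^2k_iv_i^P$, so $\mathbb E\Gamma(N)\le\nu^2$. By Lemma 2,

$$\mathbb E|\Gamma(N)-\nu^2|\lesssim\sum_i(\bar\rho_ik_i)(\bar\rho_i\sigma_i)\le\bar\lambda\nu .$$

Step 1 and Cauchy–Schwarz now give $\mathbb E|\Gamma(N,X)-\nu^2|\lesssim\eta\nu$.

If $\nu=0$, no pair is ever executed and the proposition is trivial. Otherwise put $T=(N+R)/\nu$. For continuous $h:\mathbb R\to[0,1]$, Stein's equation

$$\phi'(x)-x\phi(x)=h(x)-\int h\,d\Phi$$

has a $C^1$ solution with $|\phi|,|\phi'|\le2$ (Chen et al. 2011, Lemma 2.4). By Lemma 1,

$$\mathbb E[\phi'(T)-T\phi(T)]=\mathbb E\Big[\phi'(T)\Big(1-\frac{\Gamma(N,X)}{\nu^2}\Big)\Big]-\frac{\mathbb E[R\,\phi(T)]}{\nu}.$$

Approximating indicators of half-lines, we obtain $\sup_x|\mathbb P(T\le x)-\Phi(x)|\le C\eta/\nu$, with $C$ depending only on $L$.

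STEP 3. The derivative of $\Phi^{-1}$ is $O(1/\epsilon)$ on $[3\epsilon/4,5\epsilon/4]$. Hence, if $C\eta/\nu\le\epsilon/4$, then $|\mathcal Q(N+R)+z\nu|\lesssim\eta/\epsilon$. Otherwise $\nu\lesssim\eta/\epsilon$, and Chebyshev's inequality gives

$$|\mathcal Q(N+R)|+z\nu\le\epsilon^{-1/2}(2\nu+\|R\|_2)\lesssim\epsilon^{-3/2}\eta.\qquad\square$$

### 3.4. The percentile of a stationary policy

**THEOREM 1.** *There is an absolute constant $C_0$ such that, in the model of Section 2, every stationary policy satisfies*

$$\big|Y(\pi)-\bar J(\pi)+zD(\pi)\big|\le C_1\kappa(\pi),\qquad C_1=C_0\,\epsilon^{-3/2}.$$

*Proof of Theorem 1.* Write $\kappa=\kappa(\pi)$ and $\sigma=\sigma(V^\pi)$. Let $\rho^{(j)}$ be the occupancy measure under $\bar P$ obtained by executing $j$ and then following $\pi$. Put $h_j=\rho^{(j)}\cdot k\ge k_j$. For an absolute constant $\gamma\le1/400$ chosen below, call $j$ *bad* if $h_j\ge\gamma$, and *good* otherwise. Good pairs have $\sigma_j\le1/16$.

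Let $\pi'$ follow $\pi$, except that it refuses to execute a bad pair and quits instead. Let $\pi''$ also refuse a good pair that would bring $\langle\sigma\rangle$ above $1/8$. Denote the two kinds of refusal by $B$ and $O$, respectively, and the refused pair by $j$. Below, $\rho$, $\bar\rho$, $\bar\lambda$ and expectations refer to the short policy $\pi''$.

The family $\{V^\pi\}$ is 1-excessive for $\pi''$, because rewards are nonnegative. On $O$ we have $\langle\sigma\rangle>1/16$. Lemma 6 thus gives $\mathbb P(O)\lesssim\bar\lambda$, with a constant independent of $\gamma$.

STEP 1. Given $\zeta\ge0$, define $Q$ and $W$ by

$$Q_i=\zeta_i+\alpha\bar P_iW\ \ (i\text{ good}),\qquad Q_i=\zeta_i\ \ (i\text{ bad}),\qquad W(s)=\sum_a\pi(a\mid s)Q_{(s,a)} .$$

Sum the values $Q$ of all pairs proposed during a run. In expectation, this equals the sum of $W$ over the visited states, which is $q\cdot W+\sum_i\rho_i\alpha P_iW$. Consequently,

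$$E_P\big[\langle\zeta\rangle+Q_j\mathbf 1_{B\cup O}\big]=q\cdot W+\rho\cdot\xi(W). \tag{5}$$

If $Q\le1$, then $\{W\}$ is 1-excessive for $\pi''$. Lemma 6 and the bound on $\mathbb P(O)$ give

$$\big|\mathbb E[\langle\zeta\rangle+\zeta_j\mathbf 1_B]-q\cdot W\big|\le C_2\bar\lambda, \tag{6}$$

where $C_2$ is absolute and independent of $\gamma$.

STEP 2. Take $\zeta_i=k_i/\gamma$ on good pairs and $\zeta_i=1$ on bad pairs. Then $Q_i\le h_i/\gamma$ for all $i$, so $Q\le1$ and $q\cdot W\le\kappa/\gamma$. By (6),

$$\bar\lambda/\gamma+\mathbb P(B)\le\kappa/\gamma+C_2\bar\lambda .$$

Fix $\gamma=\min\{1/400,1/(2C_2)\}$. It follows that $\bar\lambda\le2\kappa$ and $\mathbb P(B\cup O)\lesssim\kappa$.

STEP 3. We show that $\|\sigma(\bar\rho-\rho^\pi)\|\lesssim\kappa$. Apply Lemma 5 under $\bar P$ to the run of $\pi$ that starts with $j$, taking $G_t=Q^\pi_{i_t}$, $G_\tau=0$ and $d=r$. This gives $\rho^{(j)}\cdot v(V^\pi)\le5$. By (3),

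$$\|\sigma\rho^{(j)}\|\le\sqrt{5h_j}+h_j .$$

The right side is at most 1 for good $j$, and is $\lesssim h_j$ for bad $j$.

Let $p_j$ be the probability under $\bar P$ that $j$ is the first bad pair chosen by $\pi$. Then $\rho^\pi-\rho^{\pi'}=\sum_jp_j\rho^{(j)}$ and $\sum_jp_jh_j\le\kappa$. Hence $\|\sigma(\rho^\pi-\rho^{\pi'})\|\lesssim\kappa$.

Next, for a nonnegative unit vector $u$, take $\zeta=u\sigma$ on good pairs and $\zeta=0$ on bad pairs. Then $Q\le1$, and (6) reads

$$|u\cdot\sigma(\bar\rho-\rho^{\pi'})|\le C_2\bar\lambda .$$

Choosing $u$ along the positive and negative parts of $\sigma(\bar\rho-\rho^{\pi'})$ completes the step.

STEP 4. Take $\zeta=r$ on good pairs and $\zeta=Q^\pi$ on bad pairs, so that $W=V^\pi$. All continuation values lie in $[0,1]$, so (5) gives

$$\big|J(\pi,P)-\bar J(\pi)-\rho\cdot\xi(V^\pi)\big|\le E_P\mathbf 1_{B\cup O}.$$

Apply Proposition 1 with $L=1$ and $F=\pm\mathbf 1_{B\cup O}$. By Step 2, both $|\mathbb EF|$ and $\eta$ are $\lesssim\kappa$. By Step 3, $\|\bar\rho\sigma\|$ differs from $D(\pi)$ by $O(\kappa)$. Monotonicity of $\mathcal Q$ finishes the proof. $\square$

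## 4. Decision making under transition uncertainty

Theorem 1 does not yet give a convex program, because the variances in $D(\pi)$ depend on $V^\pi$. The optimal value function of the mean model is an unsafe substitute, since it may be determined by actions with almost no data. We show that one pessimistic value function serves for all competitors at once.

### 4.1. A second order cone program

Let $c>0$ be a constant, specified in Theorem 2. Define

$$b_i(w)=z\sqrt{k_iv_i(w)+z^2k_i^2},$$

$$(\mathcal Tw)(s)=\max\Big\{0,\ \max_{i:\,s(i)=s}\big[r_i-ck_i-b_i(w)+\alpha\bar P_iw\big]\Big\}.$$

The method has three steps.

1. Compute $U=\mathcal T^n0$, where $\alpha^n\le\min_ik_i$. Put $b_i=b_i(U)$.

2. Find a feasible $\hat\rho$ whose objective is within $\delta\ge0$ of the optimal value $\hat y$ of

$$\begin{aligned}\underset{\rho\ge0}{\text{maximize}}\quad&\rho\cdot(r-ck)-\|\rho\,b\|\\ \text{subject to}\quad&\sum_a\rho_{(s,a)}\le q(s)+\alpha\sum_i\rho_i\bar P_i(s),\qquad s\in S.\end{aligned} \tag{7}$$

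3. Let $\hat\pi(a\mid s)$ be proportional to $\hat\rho_{(s,a)}$, and arbitrary where these entries all vanish. This policy never quits.

Step 1 takes $O(\log(2+\max_iM_i)/(1-\alpha))$ iterations. Step 2 is an SOCP with one variable per pair, solvable to accuracy $\delta>0$ in time polynomial in its size and $\log(1/\delta)$ (Lobo et al. 1998). Its feasible points are exactly the occupancy measures under $\bar P$ of stationary policies that may quit.

The term $z^2k_i^2$ makes $\mathcal T$ monotone, a device similar to that of Zhang et al. (2021). Indeed, on $[0,1]^S$ the partial derivatives of $b_i$ sum to zero and satisfy $|\partial b_i/\partial w(s)|\le\alpha\bar P_i(s)$. Thus $\mathcal T$ is monotone and $\alpha$-Lipschitz in the maximum norm there. It preserves the set $0\le w\le V^*$, where $V^*\le1$ is the optimal value under $\bar P$. It follows that $U\le\mathcal TU\le U+\alpha^n$, and in particular

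$$U(s(i))\ge r_i-(c+1)k_i-b_i+\alpha\bar P_iU . \tag{8}$$

By the minimax theorem, there is $u\ge0$ with $\|u\|\le1$ such that $\hat y$ is the maximum of $\rho\cdot(r-ck-ub)$ over the feasible set of (7). Let $V$ be the optimal value function for the rewards $r-ck-ub$ under $\bar P$, with quitting allowed. Then

$$\hat y=q\cdot V,\qquad A_i:=V(s(i))-\big(r_i-ck_i-u_ib_i+\alpha\bar P_iV\big)\ge0 . \tag{9}$$

Since $U\le\mathcal TU$ and $u_i\le1$, Bellman comparison gives $0\le U\le V\le1$. Put $g=V-U$. Subtracting (8) from (9),

$$0\le g(s(i))\le A_i+b_i+k_i+\alpha\bar P_ig . \tag{10}$$

The next lemma is the reason the method works. If $U$ gives the wrong variances for a policy, then that policy is suboptimal by enough to absorb the error.

**LEMMA 7.** *There is an absolute constant $C_3\ge1$ such that every stationary policy satisfies*

$$\big|zD(\pi)-\|\rho^\pi b\|\big|\le C_3\,z\sqrt{z^2+c+1}\;\kappa(\pi)+\Delta(\pi),$$

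*where $\Delta(\pi)=\hat y-\rho^\pi\cdot(r-ck-ub)\ge0$.*

*Proof of Lemma 7.* Work under $\bar P$, and abbreviate $\kappa=\kappa(\pi)$ and $\Delta=\Delta(\pi)$. By (2) and (9),

$$\Delta=E_{\bar P}\big[\langle A\rangle+V(x_\tau)\mathbf 1_{\rm quit}\big].$$

Put $\theta^2=z^2+c+1$ and $e=\theta\sqrt{kv(U)}+\theta^2k$, so that $e\ge b+(c+1)k$. By (8), Lemma 4 applies to $\{U\}$. It gives $E_{\bar P}\Psi(\langle e\rangle)\le20\theta^2\kappa$.

We now use Lemma 5 twice, with $d=A+e$ and with $G_\tau=0$ on killing.

- For $w=g$, take $G_t=g(x_t)$. The hypothesis is (10).
- For $w=V^\pi-V$, take $G_t=Q^\pi_{i_t}-V(x_t)$, and $G_\tau=-V(x_\tau)$ on quitting. The hypothesis holds because (9) gives $G_t-\alpha\bar P_{i_t}w=(ck+ub-A)_{i_t}$.

In both cases $|G_\tau|\le V(x_\tau)\mathbf 1_{\rm quit}$. The two functions $w$ add up to $V^\pi-U$, so

$$\rho^\pi\cdot v(V^\pi-U)\lesssim\theta^2\kappa+\Delta .$$

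The triangle inequality and (3) give, for an absolute constant $C$,

$$\big|zD(\pi)-\|\rho^\pi b\|\big|\le Cz\sqrt{\kappa(\theta^2\kappa+\Delta)}+z^2\kappa .$$

Finally, $Cz\sqrt{\kappa\Delta}\le\Delta+C^2z^2\kappa/4$ and $z\le\theta$. $\square$

**THEOREM 2.** *In the model of Section 2, take $c=C\epsilon^{-3/2}$, with the absolute constant $C$ large enough that*

$$c\ge C_1+C_3\,z\sqrt{z^2+c+1}. \tag{11}$$

*Then $Y(\hat\pi)\ge\hat y-2\delta$, and every stationary policy satisfies $Y(\pi)\le\hat y+2c\,\kappa(\pi)$.*

*Proof of Theorem 2.* Such a $C$ exists because $z^2\le1/\epsilon$. By Theorem 1, Lemma 7 and (11), every stationary policy satisfies

$$\big|Y(\pi)-\bar J(\pi)+\|\rho^\pi b\|\big|\le c\,\kappa(\pi)+\Delta(\pi). \tag{12}$$

Since $u\cdot(\rho^\pi b)\le\|\rho^\pi b\|$, the definition of $\Delta$ gives

$$\bar J(\pi)-\|\rho^\pi b\|\le\hat y+c\,\kappa(\pi)-\Delta(\pi). \tag{13}$$

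Together, (12) and (13) prove the second claim.

Let $\pi^\circ$ be the stationary policy with occupancy $\hat\rho$. Its execution probabilities are $\hat\rho_{(s,a)}$ divided by the right side of the constraint in (7), with $0/0=0$. Its objective value in (7) is at least $\hat y-\delta$, so (13) gives $\Delta(\pi^\circ)\le\delta$. By (12), $Y(\pi^\circ)\ge\hat y-2\delta$. Finally, $\hat\pi\ge\pi^\circ$ entrywise and $r\ge0$. Hence $J(\hat\pi,P)\ge J(\pi^\circ,P)$ for every $P$. $\square$

If all counts are at least $M$, the loss is $O_\epsilon(1/((1-\alpha)M))$, apart from solver accuracy. More generally, suppose that $M_i\ge N\mu_i$ for a distribution $\mu$, and that a competitor uses $\ell$ pairs and satisfies $(1-\alpha)\rho^\pi\le C^*\mu$. The loss against it is then $O_\epsilon(C^*\ell/((1-\alpha)N))$, whatever the counts elsewhere.

### 4.2. Competing with history-dependent policies

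A history-dependent policy can learn about $P$ while it runs. The same number $\hat y$ controls such policies.

**THEOREM 3.** *In the setting of Theorem 2, every randomized history-dependent policy satisfies*

$$Y(\pi)\le\hat y+C_\epsilon\,\tilde\kappa(\pi),$$

*where $C_\epsilon$ depends only on $\epsilon$.*

*Proof of Theorem 3.* Implied constants now depend on $\epsilon$. Write $\tilde\kappa=\tilde\kappa(\pi)$, and take $\mathcal W=\{U,V\}$ and $L=c+z+z^2+4$. By (8) and (9), this family is $L$-excessive for every policy.

Stop $\pi$ by two rules:

1. Refuse a pair that would bring $\langle\sigma^{\mathcal W}\rangle$ above $1/8$.
2. Quit once $\langle A\rangle\ge2$.

All quantities below refer to the stopped policy. Clearly $\bar\lambda\le\tilde\kappa$. Put $a=\mathbb E\langle A\rangle$.

The second rule acts with probability at most $a/2$. If the first acts, then either $\langle\sigma^{\mathcal W}\rangle>1/16$, or the refused pair has $\sigma_j^{\mathcal W}>1/16$. The former event has probability $\lesssim\bar\lambda$ by Lemma 6. The latter forces $k_j\ge10^{-4}$, and so has probability at most $10^4\tilde\kappa$. Thus

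$$\mathbb P(\text{stop})\le a/2+O(\tilde\kappa).$$

The return forgone after a stop is at most one. By (2) and (9),

$$J(\pi,P)\le\hat y+\rho\cdot\xi(V)+E_PF,\qquad F=\langle ck+ub-A\rangle+\mathbf 1_{\rm stop}.$$

We have $\langle ck+ub\rangle\le L\langle\sigma^{\mathcal W}\rangle\le L/8$. Executed pairs satisfy $A_i\le1+L/8$, so $\langle A\rangle\le3+L/8$ and $|F|\le L$. Using Lemma 6,

$$\mathbb EF\le\|\bar\rho b\|-a/2+O(\tilde\kappa),\qquad \mathbb EF^2\lesssim\tilde\kappa+a .$$

Moreover $b\le z\sigma(V)+z\sigma(g)+z^2k$. Proposition 1 therefore gives

$$Y(\pi)\le\hat y-a/2+z\|\bar\rho\,\sigma(g)\|+O\big(\tilde\kappa+\sqrt{\tilde\kappa a}\big). \tag{14}$$

For each $P$, (10) allows us to apply Lemma 5 with $w=g$, $G_t=g(x_t)$ and $d=A+b+k+|\xi(g)|$. Here

$$d\le A+(L+1)Z^2\sigma^{\mathcal W},\qquad |G_\tau|\le\mathbf 1_{\rm stop}.$$

For the second inequality we assume, without loss of generality, that the original $\pi$ never quits. (If it does, append to the model a zero-reward action at every state, leading surely to a zero-reward absorbing state. Quitting at $s$ then has gap $V(s)\ge g(s)$, which is included in $\langle A\rangle$, and the counts of the added rows may be sent to infinity.) Lemma 6 now gives $\mathbb E[\rho\cdot v^P(g)]\lesssim\tilde\kappa+a$. By (3), Lemma 2 and Lemma 3(b),

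$$\|\bar\rho\,\sigma(g)\|^2\le\bar\lambda\sum_i\bar\rho_i\frac{\sigma_i(g)^2}{k_i}\le2\bar\lambda\,\mathbb E\sum_i\rho_i\big(v_i^P(g)+Z_i(g)^2k_i\big)\lesssim\tilde\kappa(\tilde\kappa+a).$$

Substitute this in (14). The term $-a/2$ absorbs every multiple of $\sqrt{\tilde\kappa a}$, at a cost $O(\tilde\kappa)$. $\square$

### 4.3. Exact optimality up to a constant number of observations

The error term can be traded for a change of prior whose size does not grow with the data. Suppose that $0\le r\le1-\alpha$. Add an absorbing state $\dagger$ with reward $-(1-\alpha)$ per period, and add $m$ observations of a transition to $\dagger$ to every row. Let $Y_m(\pi)$ be the percentile in this model.

**THEOREM 4.** *In the setting of Theorem 2, suppose that $\alpha\ge2/3$ and $0\le r\le1-\alpha$, and let $m=25c$. Then every stationary policy $\pi$ that never quits satisfies*

$$Y_m(\pi)\le\hat y\le Y(\hat\pi)+2\delta .$$

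*Proof of Theorem 4.* Use primes for the enlarged model. Its rewards meet the assumptions of Section 2 after adding $1-\alpha$ and halving. The row at $\dagger$ is deterministic, so its count can be sent to infinity. Theorem 1 gives

$$Y_m(\pi)\le\bar J'-zD'+2C_1\kappa'.$$

Put $p_i=M_i/(M_i+m)$. In the original model, let $\pi^-$ propose pairs as $\pi$ does, execute $i$ with probability $p_i$, and otherwise quit. Then $\rho^{\pi^-}=p\rho'$ and $\kappa(\pi^-)=\kappa'$. Under $\bar P$, this policy quits with probability $m\kappa'$.

The difference $f=V^{\pi^-}-V'$ satisfies

$$f(s)=\sum_{i:\,s(i)=s}\pi(i\mid s)\big[(1-p_i)(\alpha-r_i)+p_i\,\alpha\bar P_if\big].$$

So $f$ is the value under $\pi^-$ of a single payment in $[1/3,1]$, made on quitting. The payment has mean at least $m\kappa'/3$ and second moment at most $m\kappa'$. Hence $\bar J'\le\bar J(\pi^-)-m\kappa'/3$, and the law of total variance gives $\rho^{\pi^-}\cdot v(f)\le m\kappa'$.

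Also $k_i'=p_ik_i$ and $v_i'(V')\ge p_iv_i(V')$. With (3), this gives $D'\ge D(\pi^-)-\sqrt m\,\kappa'$. By Lemma 7, (11) and (13),

$$\bar J(\pi^-)-zD(\pi^-)\le\hat y+(2c-C_1)\kappa'.$$

Combining these bounds,

$$Y_m(\pi)\le\hat y+\big(2c+C_1+z\sqrt m-m/3\big)\kappa'.$$

By (11), $C_1\le c$ and $z^2\le c$. The bracket is therefore at most $8c-25c/3<0$. $\square$

## 5. Examples

In both examples $\alpha=1/2$ and every row has count $M\ge4$. Thus $\kappa(\pi)$ and $\tilde\kappa(\pi)$ are at most $2/M$.

### 5.1. Deterministic policies lose a square root

Let $\epsilon<1/2$. The initial state has reward zero and two actions. Each leads to one of two absorbing states, with values 1 and 0. The success probabilities have laws $\mathrm{Beta}(M/2+1,M/2-1)$ and $\mathrm{Beta}(M/2,M/2)$. By Theorem 1, mixing the actions with probabilities $(\pi_1,\pi_2)$ gives

$$Y(\pi)=\frac14-\frac{z\sqrt{\pi_1^2+\pi_2^2}}{4\sqrt M}+O_\epsilon(1/M).$$

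For large $M$, every deterministic policy therefore loses order $M^{-1/2}$. This includes the greedy deterministic policies of state-action rectangular robust models and of the value-at-risk recursion. It also includes the policy proposed by Delage and Mannor (2010). The return here is affine in the uncertain rows, so their objective equals $\bar J$ and selects the first action. The policy of Theorem 2 loses $O_\epsilon(1/M)$, apart from solver accuracy.

### 5.2. The order of the loss cannot be improved

Take $N$ independent copies of the following system, and start in a uniformly chosen copy. A choice state has reward zero and two actions. The safe action leads to a state with reward $1/4$. The risky action leads to a state with reward $1/2$ or $0$, with a $\mathrm{Beta}(M/2,M/2)$ success probability. All three states lead back to the choice state, where the process starts.

Every stationary policy has posterior mean return at most $1/6$. Let $\pi$ take the risky action first, repeat it once if it succeeded, and otherwise play safe. One success raises the posterior success probability by $1/(2(M+1))$. So $\pi$ has posterior mean return

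$$\frac16+\frac1{64(M+1)} .$$

For each of these policies, the return is an average of $N$ independent variables in $[0,1]$. Its percentile is thus within $(\epsilon N)^{-1/2}$ of its mean. For large $N$, every stationary policy trails $\pi$ by at least $1/(256M)\ge\tilde\kappa(\pi)/512$. No method that returns a stationary policy can therefore improve the order in Theorem 3, whatever its running time.

## 6. Conclusion

For known bounded rewards and independent Dirichlet rows, one cone program gives a policy with a valid percentile certificate. Its loss against each competitor is linear in the inverse counts that the competitor meets. Pessimistic dynamic programming supplies the variances, and the cone program accounts for diversification across rows.

The guarantees are statements about the posterior, and they are informative against policies whose own trajectories are reasonably well observed. We have not optimized the absolute constants or their dependence on $\epsilon$, so the value of $c$ delivered by the proof is likely to be conservative in practice. Sharper constants and posteriors with dependent rows are natural next questions.

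## Appendix A: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Omit the row index. Suppose that $|f|\le1$, $\bar Pf=0$ and $\bar P(f^2)\le v$, where $v=v(w)$. The Pólya urn description of the Dirichlet law (Blackwell and MacQueen 1973) gives

$$\mathbb E(Pf)^n=\frac1{M(M+1)\cdots(M+n-1)}\sum_{\text{permutations of }\{1,\dots,n\}}\ \prod_{\text{cycles }\mathcal C}M\,\bar P(f^{|\mathcal C|}).$$

Cycles of length one contribute zero. After division by $M^\ell$, a cycle of length $\ell\ge2$ contributes at most $k^{\ell-1}v\le\sigma^\ell$ in absolute value. Hence $\mathbb E(Pf)^n\le n!\,\sigma^n$ for even $n$.

This applies to $d=\alpha(w-\bar Pw)$ and to $d^2-v$. Put

$$Z=1+\frac{|Pd|+|P(d^2)-v|}{\sigma}.$$

The first inequality is immediate, since $\xi=Pd$. The second follows from

$$kv^P-\sigma^2=k\big(P(d^2)-v\big)-k\xi^2-k^2,$$

together with $|\xi|\le1$ and $k\le\sigma$. It implies $(\sigma-Zk)_+^2\le kv^P$, which is the third. $\square$

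*Proof of Lemma 3.* (a) Put $f=E_PF$. Given functions $d_i$ with $P_id_i=0$, perturb $P_i(s)$ to $P_i(s)(1+t\,d_i(s))$. Differentiating at $t=0$ gives

$$\sum_i\mathrm{Cov}_{P_i}(\nabla_if,d_i)=E_P[F\,\mathcal M],$$

where $\mathcal M$ is the sum of $d_{i_t}(x_{t+1})$ over completed transitions. Its terms are martingale differences, so $E_P\mathcal M^2\le\sum_i\rho_iP_i(d_i^2)$.

For a set $I$ of rows, choose $d_i=k_i(\nabla_if-P_i\nabla_if)$ on $I$, and zero elsewhere. Then $P_i(d_i^2)=k_i\Gamma_i(f)$ on $I$, and Cauchy–Schwarz gives

$$\sum_{i\in I}\Gamma_i(f)\le\max_{i\in I}(k_i\rho_i)\,E_PF^2 .$$

Both claims follow.

(b) Since $k_in_i\le\langle k\rangle\le1/8$, part (a) gives $\Gamma_i(\rho_i)\le\rho_i^2/8$ and $\Gamma(\lambda)\le\lambda^2/8$. By Lemma 1, $\mathbb E\lambda^2\le\frac87\bar\lambda^2$.

The product $h=\rho_i\lambda$ satisfies $\Gamma_i(h)\le h^2/2$. Let $\mathbb E_i$ integrate over row $i$ only. Lemma 1 gives $\mathbb E_ih^2\le2(\mathbb E_ih)^2$, and so $\mathbb E_i[hZ_i^2]\le\sqrt2\,\|Z_i\|_4^2\,\mathbb E_ih$. Therefore

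$$\mathbb E\Big(\sum_i\rho_ik_iZ_i\Big)^2\le\sum_ik_i\,\mathbb E[\lambda\rho_iZ_i^2]\le\sqrt2\,\max_i\|Z_i\|_4^2\ \mathbb E\lambda^2 .$$

(c) Put $f=E_PF^2$. Part (a) gives $\Gamma(f)\le L^2\lambda f$. By Lemma 1,

$$\|f\|_2^2\le(\mathbb Ef)^2+L^2\|\lambda\|_2\|f\|_2 ,$$

so $\|f\|_2\le\mathbb Ef+L^2\|\lambda\|_2$. Now use $\mathbb E[\lambda f]\le\|\lambda\|_2\|f\|_2$ and $\|\lambda\|_2\le2\bar\lambda$. $\square$

## Appendix B: Proofs of Lemmas 4 and 5

Here $P$ is fixed, and $E_t$ conditions on the run up to and including the decision at time $t$. All sums are integrable because $\tau$ has a geometric tail. The variable equal to $w(x_{t+1})$ on survival and to zero on killing has conditional mean $\alpha P_{i_t}w$ and conditional variance at least $v^P_{i_t}(w)$.

*Proof of Lemma 4.* For $w\in\mathcal W$, let $G_t=\big(1-(\alpha P_{i_t}w-e_{i_t})_+\big)^2$ for $t<\tau$, and $G_\tau=1$. Apply Jensen's inequality and the hypothesis to the decision at time $t+1$. This gives

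$$E_tG_{t+1}\ge(1-\alpha P_{i_t}w)^2+v^P_{i_t}(w)\ge G_t-2e_{i_t}+v^P_{i_t}(w).$$

Let $X_t\in[0,1]$ be adapted and nondecreasing, with $X_{-1}=0$. Since $G_t\in[0,1]$, summation by parts gives $\sum_{t<\tau}X_t(G_{t+1}-G_t)\le X_{\tau-1}$. Summing over $\mathcal W$,

$$E_P\sum_{t<\tau}X_tv^P_{i_t}\le2E_PX_{\tau-1}+4E_P\sum_{t<\tau}X_te_{i_t}. \tag{15}$$

Put $H_t=\min\{1,\sum_{t'\le t}e_{i_{t'}}\}$ and $\Theta=\sum_{t<\tau}H_te_{i_t}$. Comparing $\Theta$ with the integral of $\min\{1,x\}$ over $[0,\langle e\rangle]$ shows that

$$H_{\tau-1}^2\le\Psi(\langle e\rangle)\le2\Theta .$$

Thus (15), with $X_t=H_t^2$, gives $E_P\sum_{t<\tau}H_t^2v^P_{i_t}\le8E_P\Theta$. On the other hand,

$$H_te_{i_t}\le\tfrac1{16}H_t^2v^P_{i_t}+5\,\theta_{i_t}^2k_{i_t}.$$

Hence $E_P\Theta\le\frac12E_P\Theta+5\Lambda$, so $E_P\Theta\le10\Lambda$. This proves the first claim.

For a short policy, take $X_t=\sum_{t'\le t}k_{i_{t'}}\le H_t$. The right side of (15) is then at most $2\Lambda+40\Lambda$. At the $\ell$th execution of $i$ we have $X_t\ge\ell k_i$. The left side is therefore at least $\frac12\sum_ik_iv_i^PE_Pn_i^2$. $\square$

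*Proof of Lemma 5.* Put $T=\langle d\rangle+|G_\tau|$. Since $E_tG_{t+1}=\alpha P_{i_t}w$, the hypothesis gives $G_t^2-(E_tG_{t+1})^2\le2|G_t|d_{i_t}$. Summing conditional variances,

$$\rho\cdot v^P(w)\le E_PG_\tau^2+2E_P\sum_{t<\tau}|G_t|\,d_{i_t}.$$

We have $G_\tau^2\le\Psi(T)$. Iterating the hypothesis also gives $|G_t|\le E_tT$. Split the last sum according to whether $\sum_{t'\le t}d_{i_{t'}}\le1$.

- On those times, use $|G_t|\le E_tT$. Their contribution is at most $E_P[T\min\{1,T\}]=E_P\Psi(T)$.
- On the remaining times, use $|G_t|\le1$. Their contribution is at most $E_P[T;\,T>1]\le E_P\Psi(T)$.

The total is at most $5E_P\Psi(T)$. $\square$
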